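\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{A one-step convergence proof for the restarted randomized surrounding method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Yin, Li and Zheng for the restarted randomized surrounding method. When the sum of the reflected errors is written in Horner form, the rate follows from two scalar inequalities describing the effect of one reflection. No estimate of the correlation between pairs of iterates is needed. The same recursion shows that the constant is attained, and determines the matrices for which it can be lowered.
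\end{abstract}

\section{Introduction}

Consider a consistent system of linear equations
\begin{equation}\label{eq:axb}
Ax=b,\quad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\end{equation}
where $A$ has rank $n\geq2$. For large systems it is attractive to use methods that read one row of $A$ at a time.

The method of Kaczmarz \cite{K} projects onto the hyperplanes of the individual equations, and Strohmer and Vershynin \cite{SV} obtained a linear rate for it under random row selection. The use of reflections goes back to Cimmino \cite{C}. Steinerberger \cite{St} averaged the points of a chain of random reflections, bounded the error, and suggested restarting from the average. Yin, Li and Zheng \cite{YLZ} studied this restarted method and proved an explicit linear rate for every restart length. Later, Shao \cite{Sh} treated block reflections and least squares problems, and Han, Su and Xie \cite{HSX} analyzed a method that averages only the two ends of the chain.

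The proofs in \cite{St,YLZ,Sh} all follow Steinerberger's plan. A decorrelation estimate for a product of many reflections is first derived by repeated conditioning. The squared error of the average is then expanded over all pairs of points, and the estimate is applied to each pair, conditionally on its earlier point.

In this note, we prove the main theorem of \cite{YLZ}, with the same constant, without the decorrelation estimate or the expansion over pairs. We keep the two basic facts of \cite{St}: a reflection preserves length, and its mean is a contraction. Each is applied to the whole sum at once, through the recursion $S\mapsto I+SH$. This device is Horner's rule, and taking moments in such a recursion is standard for stochastic difference equations; see \cite{V}. The contribution here is its application to the surrounding method.

The note is arranged as follows. Section 2 recalls the method and puts it in Horner form. Section 3 gives the proof and then discusses when the bound is strict. Two examples are computed in Section 4, and Section 5 concludes.

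\section{The restarted randomized surrounding method}

Let $a_i^T$ be the $i$th row of $A$ and $x_\ast$ the solution of \eqref{eq:axb}. Zero rows are never selected, so we discard them. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_{\min}$ for the smallest singular value of $A$. Algorithm \ref{alg} is the method of \cite{YLZ}.

\begin{algorithm}[H]
\caption{Restarted randomized surrounding method \cite{YLZ}}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0\in\mathbb{R}^n$ and an integer $q\geq2$.
\For{$k=0,1,2,\ldots$}
\State $y^{(0)}=x_k$
\For{$j=1,\ldots,q-1$}
\State Draw $i$, independently of the past, with probability $p_i=\|a_i\|^2/\|A\|_F^2$
\State $y^{(j)}=y^{(j-1)}+2(b_i-a_i^Ty^{(j-1)})\,a_i/\|a_i\|^2$
\EndFor
\State $x_{k+1}=(y^{(0)}+\cdots+y^{(q-1)})/q$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $b_i=a_i^Tx_\ast$, an inner step multiplies the error by the orthogonal matrix $H_i=I-2a_ia_i^T/\|a_i\|^2$. Number the random reflections of one cycle backwards, so that $G_{q-1}$ is applied first and $G_1$ last. Then
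\begin{equation}\label{eq:cycle}
x_{k+1}-x_\ast=\tfrac1q S_q(x_k-x_\ast),\qquad
S_q=I+G_{q-1}+G_{q-2}G_{q-1}+\cdots+G_1\cdots G_{q-1}.
\end{equation}
Horner's rule builds this sum by
\begin{equation}\label{eq:horner}
S_1=I,\qquad S_{j+1}=I+S_jG_j.
\end{equation}
Here $S_j$ involves only $G_1,\ldots,G_{j-1}$, so it is independent of $G_j$.

\section{Convergence analysis}

Set
\[
\rho=1-\frac{2\sigma_{\min}^2}{\|A\|_F^2},\qquad
\Gamma_q=\frac1q+\frac2{q^2}\sum_{i=1}^{q-1}(q-i)\rho^i .
\]
We first compute the mean of one reflection, by a condensed form of the argument in \cite{St}.

\begin{lemma}\label{lem}
The matrix $\cL=\E G_j$ satisfies $\|\cL\|=\rho<1$.
\end{lemma}

\begin{proof}
We have $\cL=\sum_ip_iH_i=I-2A^TA/\|A\|_F^2$. The $n\geq2$ eigenvalues of $A^TA/\|A\|_F^2$ sum to $1$ and the least is $\mu=\sigma_{\min}^2/\|A\|_F^2>0$, so all lie in $[\mu,1-\mu]$. Hence the symmetric matrix $\cL$ has norm $1-2\mu$.
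\end{proof}

The next statement is the convergence theorem \cite[Theorem 3.1]{YLZ}.

\begin{theorem}\label{th:main}
We have $0<\Gamma_q<1$, and for every $x_0$ and $k\geq0$ the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:rate}
\E\|x_k-x_\ast\|^2\leq\gamma^k\|x_0-x_\ast\|^2
\end{equation}
with $\gamma=\Gamma_q$.
\end{theorem}

\begin{proof}
Let $\alpha_j=\|\E S_j\|$ and $\beta_j=\max_{\|e\|=1}\E\|S_je\|^2$, so that $\alpha_1=\beta_1=1$. Fix a unit vector $e$ and write $S_{j+1}e=e+z$ with $z=S_jG_je$. The vector $G_je$ is independent of $S_j$, has length $1$, and has mean of length at most $\rho$. Thus $\|\E z\|\leq\rho\alpha_j$ and $\E\|z\|^2\leq\beta_j$. Since $\E\|e+z\|^2=1+2\langle e,\E z\rangle+\E\|z\|^2$, we get
\begin{equation}\label{eq:step}
\alpha_{j+1}\leq1+\rho\alpha_j,\qquad
\beta_{j+1}\leq1+2\rho\alpha_j+\beta_j .
\end{equation}
The first inequality gives $\rho\alpha_j\leq\rho+\cdots+\rho^j$. Summing the second over $j=1,\ldots,q-1$ then gives $\beta_q\leq q^2\Gamma_q$.

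In \eqref{eq:cycle}, $S_q$ is independent of $x_k$. Each cycle therefore multiplies the mean squared error by at most $\beta_q/q^2\leq\Gamma_q$, which proves \eqref{eq:rate}. Finally, $\Gamma_q$ increases strictly from $1/q$ to $1$ as $\rho$ goes from $0$ to $1$, so $0<\Gamma_q<1$.
\end{proof}

The convergence proof is now complete. The rest of this section concerns the precise wording of the theorem and its variants.

The statement in \cite{YLZ} is printed with $\gamma<\Gamma_q$, while the proof there gives $\gamma\leq\Gamma_q$. For Algorithm \ref{alg} the strict inequality is false in general, as Example 1 will show. The recursion tells us exactly when it holds. Let $V=\ker(\cL-\rho I)$ be the right singular subspace of $A$ belonging to $\sigma_{\min}$.

\begin{theorem}\label{th:strict}
Exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is $\gamma\in(0,\Gamma_q)$ such that \eqref{eq:rate} holds for all $x_0$ and $k$.
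\item[(ii)] Some unit vector $e\in V$ is mapped into $V$ by every product of at most $q-2$ of the matrices $H_i$, repetitions allowed.
\end{enumerate}
In particular, (i) holds if $q\geq3$ and no $a_i$ lies in $V$.
\end{theorem}

\begin{proof}
The preceding proof and the case $k=1$ show that the least constant in \eqref{eq:rate} is $\beta_q/q^2$. For unit vectors $e$, put $D_j(e)=j^2\Gamma_j-\E\|S_je\|^2\geq0$, where $\Gamma_1=1$. Then (i) fails if and only if $D_q$ has a zero. By \eqref{eq:horner}, $\E(S_jG_j)=\cL+\cdots+\cL^j$, so the identity preceding \eqref{eq:step} reads
\[
D_{j+1}(e)=\sum_{i=1}^mp_iD_j(H_ie)+2\sum_{\ell=1}^j\bigl(\rho^\ell-\langle e,\cL^\ell e\rangle\bigr).
\]
All terms are nonnegative, and the last sum vanishes exactly when $e\in V$. As $D_1=0$, induction shows that the zeros of $D_q$ are the vectors in (ii).

If $q\geq3$ and $e$ is such a vector, choose $i$ with $a_i^Te\neq0$. Then $e-H_ie\in V$ is a nonzero multiple of $a_i$, which proves the last assertion.
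\end{proof}

The text of \cite{YLZ} also speaks of $q$ reflections per cycle, although the algorithm performs $q-1$. Both ways of averaging after $q$ reflections are covered. If the starting point is left out, a unit error $e$ becomes $z/q$ with $z=S_qG_qe$, and $\E\|z\|^2\leq\beta_q$ gives the factor $\Gamma_q$ again. If it is included, Theorem \ref{th:main} gives the factor $\Gamma_{q+1}$, and $\Gamma_{q+1}<\Gamma_q$. Indeed, $\Gamma_q$ is the mean, with weights $(2j+1)/q^2$ for $0\leq j<q$, of the strictly decreasing sequence $(1+2\rho+\cdots+2\rho^j)/(2j+1)$.

The assumption $n\geq2$ is implicit in the formula $\|\cL\|=\rho$ of \cite{YLZ}. For $n=1$ every $H_i$ equals $-1$, and a cycle multiplies the error by $0$ or $1/q$ according as $q$ is even or odd. For a consistent system with $2\leq\operatorname{rank}A<n$, take $x_\ast$ to be the solution nearest to $x_0$. All errors then lie in the row space of $A$, and the proof applies on that space with the least positive singular value.

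The weighted averages proposed in \cite{YLZ} need no new argument. Let $x_{k+1}=\sum_{j=0}^{q-1}\omega_jy^{(j)}$ with fixed weights $\omega_j\geq0$ of sum $1$. The error matrix of a cycle is built from $S_1=\omega_{q-1}I$ by $S_{j+1}=\omega I+S_jG_j$, where $\omega=\omega_{q-1-j}$, and \eqref{eq:step} becomes
\[
\alpha_{j+1}\leq\omega+\rho\alpha_j,\qquad
\beta_{j+1}\leq\omega^2+2\omega\rho\alpha_j+\beta_j .
\]
This gives \eqref{eq:rate} with $\gamma=\sum_i\omega_i^2+2\sum_{i<\ell}\omega_i\omega_\ell\rho^{\ell-i}$, which is below $1$ whenever two weights are positive. Putting all the weight on the two ends recovers the rate in \cite[Theorem 3.1]{HSX}.

\section{Numerical examples}

The following examples are computed exactly and illustrate the two cases of Theorem \ref{th:strict}.

\medskip
{\bf Example 1.} Let $A=\operatorname{diag}(\sqrt\mu,\sqrt{1-\mu})$ with $0<\mu\leq1/2$, so that $\rho=1-2\mu$. Take $x_0-x_\ast=e=(1,0)^T\in V$. Each reflection maps $e$ to $\pm e$. Hence $D_q(e)=0$, every error is a multiple of $e$, and
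\[
\E\|x_k-x_\ast\|^2=\Gamma_q^k\qquad\text{for all }k .
\]
Thus, for every $q\geq2$ and $\rho\in[0,1)$, the constant $\Gamma_q$ is the best possible in terms of $q$ and $\rho$.

\medskip
{\bf Example 2.} Let $A$ have the rows $(1,0)$, $(0,1)$ and $(1,1)$, whose probabilities are $1/4$, $1/4$ and $1/2$. In the basis $u=(1,-1)^T/\sqrt2$, $v=(1,1)^T/\sqrt2$, we have $\cL=\operatorname{diag}(1/2,-1/2)$. So $V$ is spanned by $u$ and contains no row. Up to sign, $H_1$ and $H_2$ exchange $u$ and $v$, and $H_3$ fixes both. By \eqref{eq:horner}, the matrices $M_j=\E(S_j^TS_j)$ satisfy
\[
M_2=2I+2\cL=\operatorname{diag}(3,1),\qquad
M_3=I+2(\cL+\cL^2)+\E(G_2M_2G_2)=\operatorname{diag}(9/2,5/2).
\]
For $q=3$ the least constant in \eqref{eq:rate} is therefore $1/2$, while $\Gamma_3=11/18$.

\section{Conclusions}

The convergence rate of the restarted randomized surrounding method follows from the recursion $S_{j+1}=I+S_jG_j$ by tracking the mean and the second moment through one step. The resulting constant is that of Yin, Li and Zheng, and it is optimal in terms of $q$ and $\rho$. The same recursion gives the cases of equality and the rate for weighted averages.

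\end{document}
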